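# Minimax density estimation for self-decomposable distributions on the half-line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary distribution of an Ornstein–Uhlenbeck process driven by a driftless subordinator is self-decomposable, and is described by a decreasing canonical function. We determine how accurately its density can be estimated in $L^1$ from $n$ independent observations when no smoothness is assumed. For every such distribution with a finite moment of some positive order, we give a formula for the minimax risk over a fixed neighbourhood of its canonical function. The formula is exact up to constant factors and an additive term of order $(\log n)^4/\sqrt n$. A single estimator, itself a self-decomposable density, attains it at all these distributions. The rate is $n^{-(\sigma+1)/(2\sigma+3)}$ at the gamma distribution of shape $\sigma$, and $n^{-(1+\alpha)/(3+\alpha)}$ at the positive $\alpha$-stable distribution. For $0<\alpha<1$, the latter is also the minimax rate over all driftless $\alpha$-self-decomposable distributions on the half-line, with no further restriction. For $\alpha=0$, which gives the whole class, no estimator is uniformly consistent.

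*Keywords:* adaptive estimation; canonical function; local minimax risk; Ornstein–Uhlenbeck process; self-decomposability; shape constraint

## 1. Introduction

Let $Z$ be a non-zero subordinator without drift, with Lévy measure $\rho$, and let $\lambda>0$. When $\int\log^+y\,\rho(dy)<\infty$, the Ornstein–Uhlenbeck (OU) equation $dX(t)=-\lambda X(t)dt+dZ(\lambda t)$ has a stationary solution. Its marginal law is self-decomposable, with characteristic function

$$\psi(t)=\exp\Big(\int_0^\infty(e^{itx}-1)\frac{k(x)}x\,dx\Big),\qquad k(x)=\rho(x,\infty).\tag{1.1}$$

The *canonical function* $k$ ranges over the set $K$ of non-zero, non-negative, decreasing, right-continuous functions with $\int_0^\infty(1\wedge x^{-1})k(x)dx<\infty$. Each of these laws has a density $f_k$ (Sato 1999, Theorems 17.5 and 27.13).

Jongbloed, van der Meulen and van der Vaart (2005) proposed to estimate $k$ and $f_k$ by using the monotonicity of $k$ in place of smoothness assumptions. They proved consistency of their estimator of $k$, without a rate. In their simulations the density was recovered much better than the canonical function. This raises a basic question: how much is it worth to know that a density is self-decomposable?

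We answer this question for independent observations $X_1,\dots,X_n$ and $L^1$-loss. For $\mathcal K\subseteq K$ let

$$\mathcal R_n(\mathcal K)=\inf_{\hat f}\sup_{k\in\mathcal K}E_k\|\hat f-f_k\|_1 .$$

It turns out that $\mathcal R_n(K)$ does not tend to zero, so the answer has to depend on the distribution. Given $k_0\in K$, with characteristic function $\psi_0$, we therefore consider the neighbourhood

$$\mathcal N(k_0)=\{k\in K:\ k_0(4x)\le k(x)\le k_0(x/4)\text{ for all }x>0\}.$$

Choose the unit of length so that $k_0(1)>k_0(2)$, and put

$$\Phi_n(k_0)=\sum_{R=1,2,4,\dots}\ \inf_{N>0}\Big\{\frac{k_0(R)-k_0(2R)}{N}\,\Big|\psi_0\Big(\frac NR\Big)\Big|+\Big(\frac{k_0(R)N}{n}\Big)^{1/2}\Big\},\qquad r_n=\frac{(\log n)^4}{\sqrt n}.\tag{1.2}$$

Our main result (Theorem 3.1) is that

$$\mathcal R_n(\mathcal N(k_0))+r_n\asymp\Phi_n(k_0)+r_n$$

whenever $f_{k_0}$ has a finite moment of some positive order. The upper bound is attained by one estimator that does not depend on $k_0$. No continuity or regular variation of $k_0$ is needed, and $Z$ may have finite or infinite activity.

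Without the factor $|\psi_0(N/R)|$, the summand in (1.2) is the familiar error of a histogram with $N$ cells for a monotone function on $(R,2R]$. The gain from self-decomposability is therefore that the bias of a cell of length $h$ is multiplied by $|\psi_0(1/h)|$. Some consequences, derived in Section 7, are as follows.

| Distribution with canonical function $k_0$ | Order of $\mathcal R_n(\mathcal N(k_0))$ |
|---|---|
| Gamma with shape $\sigma$ | $n^{-(\sigma+1)/(2\sigma+3)}$ |
| Positive $\alpha$-stable | $n^{-(1+\alpha)/(3+\alpha)}$ |
| Stationary law for $\rho(dy)=ay^{-1}e^{-y}dy$ | $n^{-1/2}\exp\{\frac12\sqrt{(\log n)/a}\}$ |
| Inverse Gaussian | at most $(\log n)^4/\sqrt n$ |

Later work on this model has concentrated on the Lévy measure. Trabs (2014a) obtained nearly optimal rates for a smooth, bounded $k$ from option prices. Kurisu (2019) constructed confidence bands for a smooth $k$ when $Z$ is compound Poisson. Neumann and Reiß (2009) gave minimax rates for the characteristics of a general Lévy process. We know of no earlier minimax result for the $L^1$-estimation of $f_k$.

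Two general methods apply to the density. Since $f_k$ is unimodal (Yamazato 1978), the results of Birgé (1987, 1997) give the rate $n^{-1/3}$ under conditions on the peak and the tail. Alternatively, one can use the classical fact that the differentiability of $f_k$ is governed by $k(0+)$, and is better away from the origin (Sato and Yamazato 1978), together with results for smoothness classes such as those of Goldenshluger and Lepski (2014). Neither method gives (1.2), or a lower bound within the self-decomposable class.

Section 2 contains preliminaries, and Section 3 defines the estimator and states the main theorem. In Section 4 we locate the high-frequency part of an arbitrary density $f_k$, which leads to the upper bound in Section 5. The lower bound is proved in Section 6. Section 7 gives explicit rates, the global results for $\alpha$-self-decomposable laws, and a consequence for data from the OU process. A summation lemma is proved in the appendix.

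## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Sections 2 and 4. The relation $\asymp$ means that the ratio of the two sides lies between such constants. We write $\hat U(\xi)=\int e^{i\xi x}U(x)dx$ for the Fourier transform, and use the subscript $0$ for quantities belonging to $k_0$.

### 2.1. Self-decomposable distributions on $\mathbb R_+$

A variable $X$ with density $f=f_k$ is the sum of the points, called jumps, of a Poisson process with intensity $\nu(x)=k(x)/x$. We also write $\nu$ for the corresponding measure. By Fubini's theorem, the exponent in (1.1) is

$$g(t)=\int z(ty)\,\rho(dy),\qquad z(u)=\int_0^u\frac{e^{is}-1}s\,ds .$$

Since $z'(u)=i\int_0^1e^{iuv}dv$, we have $|z^{(j)}|\le1$ for $j\ge1$, and

$$|uz'(us)-i(u\wedge1)|\le C(1\wedge u^2),\qquad u>0,\quad \tfrac14\le s\le16.\tag{2.1}$$

Define

$$\kappa(t)=\int(1\wedge t^2y^2)\rho(dy)=2\int_0^1u\,k(u/t)\,du,\qquad b(t)=\int(y\wedge t^{-1})\rho(dy)=\int_0^{1/t}k(x)\,dx,$$

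and $w(R)=R^{-2}\int_{(0,R]}y^2\rho(dy)$. Then $\kappa$ is increasing, $\kappa(2t)\le4\kappa(t)$ and $\kappa(1/R)=k(R)+w(R)$. Moreover,

$$0\le b(t)-b(T)\le\kappa(T)/t,\qquad 0<t\le T.\tag{2.2}$$

The sum $X^{(R)}$ of the jumps not exceeding $R$ has mean $b(1/R)$ and variance $R^2\kappa(1/R)/2$.

**Lemma 2.1.** *The function $|\psi|$ decreases to zero on $[0,\infty)$. For $t>0$,*

$$|\psi(2t)|\le e^{-c\kappa(t)}|\psi(t)|,\qquad (1+\kappa(t))^2|\psi(t)|\le C|\psi(t/2)|,\tag{2.3}$$

$$-\log|\psi(t)|\asymp\kappa(t)+\nu(1/t,\infty)\asymp\int_0^t\kappa(s)\frac{ds}s.\tag{2.4}$$

*Proof.* We have $-\log|\psi(t)|=\int I(ty)\rho(dy)$, where $I(u)=\int_0^u(1-\cos s)s^{-1}ds$ increases to infinity. The difference $I(2u)-I(u)$ is positive and continuous. It behaves like $3u^2/4$ at zero and tends to $\log2$ at infinity, so it is at least $c(1\wedge u^2)$. This gives (2.3). For (2.4), use $I(u)\asymp(1\wedge u^2)+\log^+u\asymp\int_0^u(1\wedge s^2)s^{-1}ds$. □

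If $k\ge k'$, then $f_{k'}$ is a convolution factor of $f_k$. Hence

$$|\psi_0(4t)|\le|\psi(t)|\le|\psi_0(t/4)|,\qquad\kappa_0(t/4)\le\kappa(t)\le\kappa_0(4t),\qquad k\in\mathcal N(k_0).\tag{2.5}$$

Finally, the identity $xf(x)=(k*f)(x)$ (Sato 1999, Theorem 51.1) implies

$$f(x)\ge x^{-1}k(x)P(X\le x)\quad\text{for almost all }x>0.\tag{2.6}$$

### 2.2. Cut-off functions

A *cut-off function* is a smooth, compactly supported $\theta$ with $|\theta^{(j)}|\le C(Cj^2)^j$ for all $j\ge0$, where $0^0=1$. The usual bump functions built from $e^{-1/x}$ have this property. Only finitely many fixed cut-off functions will be used, so we treat their constants as absolute.

**Lemma 2.2.** *Let $\theta$ be a cut-off function, $t>0$ and $B\ge1$. Suppose that $|u^{(j)}|\le M(Bj^3)^j$ on the support of $\theta$ for all $j\ge0$. Then the function $U$ with $\hat U(ts)=\theta(s)u(s)$ satisfies*

$$|U(x)|\le CMt\exp\{-2c_0(t|x|/B)^{1/3}\}$$

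*for a constant $c_0>0$. The hypothesis holds for $u=e^h$, with $M=\sup|e^h|$, if $|h^{(j)}|\le(Bj^2)^j$ for all $j\ge1$.*

*Proof.* Leibniz's rule gives $|(\theta u)^{(j)}|\le CM(CBj^3)^j$. Integrating by parts $j$ times, we get $|U(x)|\le CMt\{CBj^3/(t|x|)\}^j$. Take for $j$ the integer part of $\{t|x|/(eCB)\}^{1/3}$. For the last assertion, Faà di Bruno's formula writes $e^{-h}(e^h)^{(j)}$ as a sum over at most $j^j$ set partitions, each term being bounded by $(Bj^2)^j$. □

Fix a kernel $\Lambda$ such that $\hat\Lambda$ is a real, even cut-off function, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\Lambda_t(x)=t\Lambda(tx)$, $\varphi_t=\Lambda_{2t}-\Lambda_t$ and $\varphi=\varphi_1$. Then $\hat\varphi$ is supported in $\{1\le|s|\le4\}$, and

$$f-\Lambda_t*f=\sum_{i\ge0}\varphi_{2^it}*f\quad\text{in }L^1.\tag{2.7}$$

### 2.3. The error at a single scale

For given $\psi$ and $n$, let

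$$e(a,m,R)=\inf_{N>0}\Big\{\frac aN|\psi(N/R)|+\Big(\frac{mN}n\Big)^{1/2}\Big\},\qquad D(m,R)=e(m,m,R).$$

The function $e$ is increasing in each argument. It changes by at most a constant factor when an argument is multiplied by a constant, and hence also when $\psi$ is dilated by a constant.

For $a,m>0$, the two terms are equal at a unique $N$, the *balance point*, and $e$ lies between their common value and twice that value. Comparison with $N=(na^2/m)^{1/3}$ shows that

$$e(a,m,R)\le2(am/n)^{1/3},\qquad e(a,m,R)\ge|\psi(1)|(am/n)^{1/3}\ \text{ if }na^2\le mR^3.\tag{2.8}$$

## 3. Definition of the estimator and main result

Let $n\ge8$ and $J=\lceil(\log n)^2\rceil$. Let $R_0$ be the power of two with $R_0\le|X_1-X_2|<2R_0$, and put $\mathcal D=\{2^jR_0:|j|\le J\}$. Split the remaining observations into two groups of size at least $n/3$, with empirical measures $\mathbb P'$ and $\mathbb P''$.

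A *candidate* is specified by a centre $x_0\in\{X_1+i2^{-2J}R_0:|i|\le2^{3J}\}$ and by numbers $N_R\in\{1,2,4,\dots,2^J\}$ for $R\in\mathcal D$. It equals $\Lambda_{N_R/R}*\mathbb P'$ on

$$\mathcal A_R=\{x:R<|x-x_0|\le2R\},\qquad R\in\mathcal D,$$

and vanishes elsewhere. The logarithm of the number of candidates is $O(J\log J)$.

We select a candidate by the minimum distance method of Yatracos (1985); see also Devroye and Lugosi (2001). Let $\mathcal S$ consist of the signs of all differences of two candidates. Let $\tilde f_n$ be the first candidate that minimizes $\max_{u\in\mathcal S}|\int u\tilde f_n-\mathbb P''u|$.

Finally, fix a sequence that is $L^1$-dense in $\{f_k:k\in K\}$. Our estimator $\hat f_n$ is its first member whose distance to $\tilde f_n$ is within $1/n$ of the infimum. Thus $\hat f_n$ is self-decomposable, and

$$\|\hat f_n-f\|_1\le2\wedge\big(2\|\tilde f_n-f\|_1+1/n\big).\tag{3.1}$$

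The distribution of the right-hand side does not change when the observations are multiplied by a power of two. The construction serves to establish a risk bound, and we make no claim about its computational cost.

**Theorem 3.1.** *Let $k_0\in K$ satisfy $k_0(1)>k_0(2)$, and $k_0(x)=O(x^{-p})$ as $x\to\infty$ for some $p>0$. There are constants $c,C>0$, depending only on $k_0$, such that for all $n\ge8$,*

$$c\,\Phi_n(k_0)-Cr_n\ \le\ \mathcal R_n(\mathcal N(k_0))\ \le\ \sup_{k\in\mathcal N(k_0)}E_k\|\hat f_n-f_k\|_1\ \le\ C\,\Phi_n(k_0)+Cr_n .$$

The first condition can always be arranged by multiplying the data by a power of two. The second is equivalent to the existence of a finite moment of some positive order (Sato 1999, Theorem 25.3). The theorem gives the exact order of the risk whenever $\Phi_n/r_n\to\infty$. If $\Phi_n=O(r_n)$, it gives a nearly parametric upper bound but does not identify the power of the logarithm.

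In the proofs we may assume that $n$ is large.

## 4. The high-frequency part of a self-decomposable density

The next proposition shows that the part of $f$ at frequency $t$ has mass at most of order $|\psi(t/2)|$, and is concentrated near $b(t)$. At distance $R$ from that point it is smaller by a further factor $w(4R)/(Rt)$, apart from a rapidly decaying term.

**Proposition 4.1.** *For every $k\in K$ and $t>0$, we have $\|\varphi_t*f\|_1\le C|\psi(t/2)|$. If $R>0$ and $|x_0-b(t)|\le R/4$, then*

$$\int_{R<|x-x_0|\le2R}|\varphi_t*f|\le C|\psi(t/2)|\Big\{\frac{w(4R)}{Rt}+\exp\Big(-\frac{c(Rt)^{1/3}}{(1+\kappa(t))^{2/3}}\Big)\Big\}.$$

*Proof.* Write $\kappa=\kappa(t)$ and $b=b(t)$. Rotating the contour in $\int_u^\infty e^{is}s^{-1}ds$ shows that, for $u>0$ and a constant $z_0\in\mathbb C$,

$$z(u)=z_0-\log u+e^{iu}A(u),\qquad A(u)=-i\int_0^\infty\frac{e^{-v}}{u+iv}\,dv .$$

In particular, $|A^{(j)}(u)|\le j!\,u^{-j-1}$.

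For a number $B\ge2$ to be chosen below, let

$$\|U\|_*=\int|U(x)|\exp\{c_0(t|x|/B)^{1/3}\}dx .$$

Since $|x|^{1/3}$ is subadditive, $\|U*U'\|_*\le\|U\|_*\|U'\|_*$ for any two functions $U,U'$.

Let $\theta$ be a cut-off function equal to one on $[1,4]$ and supported in $[1/2,5]$. For $y>0$, define $U_y$ by $\hat U_y(ts)=\theta(s)A(yts)$. Lemma 2.2 gives $\|U_y\|_*\le C_1/(yt)$, where $C_1\ge1$ is absolute and does not depend on $B$. Put

$$H=\frac{C_1(1+\kappa)}t,\qquad\mu(dy)=\frac{C_1}{yt}1_{\{y>H\}}\rho(dy).$$

The total mass of $\mu$ is at most $k(H)/(1+\kappa)\le1$.

For $1\le s\le4$ we now factorize

$$\psi(ts)=e^{ibts}\,e^{h(s)}\exp\Big(\int_{y>H}e^{iyts}\hat U_y(ts)\rho(dy)\Big),\tag{4.1}$$

where

$$h(s)=\int_{y\le H}\{z(yts)-i(yt\wedge1)s\}\rho(dy)+\int_{y>H}\{z_0-\log(yts)-is\}\rho(dy).$$

The integral in (4.1) has modulus at most one, so $|e^{h(s)}|\le e|\psi(t)|$. By (2.1), $|h'|\le C\kappa$. For $j\ge2$, we have $|h^{(j)}|\le\kappa(Ht)^j+\kappa j^j$. Hence Lemma 2.2 applies to $e^h$ with $B=C(1+\kappa)^2$. The function $U_0$ defined by $\hat U_0(ts)=\hat\varphi(s)e^{h(s)}1_{\{s>0\}}$ therefore satisfies

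$$\|U_0\|_*\le CB|\psi(t)|\le C|\psi(t/2)|,$$

where the last step uses (2.3).

Expanding the last exponential in (4.1), we obtain the $L^1$-convergent series

$$\varphi_t*f(x)=2\,\mathrm{Re}\sum_{j\ge0}\frac1{j!}\int_{(H,\infty)^j}(U_0*U_{y_1}*\dots*U_{y_j})\Big(x-b-\sum_{i\le j}y_i\Big)\prod_{i\le j}\rho(dy_i).$$

The convolution in this series has $\|\cdot\|_*$-norm at most $\|U_0\|_*\prod_iC_1/(y_it)$. Since $\mu$ has mass at most one, the first assertion follows.

Unless $\sum y_i\in[R/2,5R/2]$, the point $b+\sum y_i$ is at distance at least $R/4$ from the set $\{R<|x-x_0|\le2R\}$. The integral over this set is therefore at most

$$C|\psi(t/2)|\big\{P(R/2\le V\le5R/2)+\exp(-c(Rt/B)^{1/3})\big\},$$

where $V$ is compound Poisson with Lévy measure $\mu$.

On the event in this display, $V$ equals the sum $V'$ of its jumps not exceeding $4R$. If there are $Y$ such jumps, then $V'^3\le Y^2\sum y_i^3$. The Mecke formula (Last and Penrose 2018, Theorem 4.1) gives

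$$EV'^3\le E(Y+1)^2\int_{y\le4R}y^3\mu(dy)\le CR^2w(4R)/t .$$

Markov's inequality completes the proof. □

## 5. The upper bound

We first prove a risk bound that is uniform under the condition

$$\kappa(1)\ge c_2,\qquad\kappa(t)\le C_2t^p\quad(0<t\le1),\tag{5.1}$$

where $0<p<1$. Until the end of the proof of Proposition 5.1, constants depend only on $c_2$, $C_2$ and $p$.

By Lemma 2.1 there is a $\gamma\in(0,1)$ such that

$$|\psi(1)|\ge c,\qquad|\psi(\ell t)|\le C\ell^{-\gamma}|\psi(t)|\quad(\ell,t\ge1).\tag{5.2}$$

Furthermore, for $R>0$,

$$\sup_xP(|X-x|\le R)\le CR^\gamma,\qquad P(|X-b(1)|>R)\le CR^{-p}.\tag{5.3}$$

The first bound follows from (5.2) and Esseen's inequality, which bounds the supremum by $CR\int_0^{1/R}|\psi|$ (Petrov 1995, Chapter 1). For the second, let $R\ge1$ and note that $P(X\ne X^{(R)})\le\nu(R,\infty)\le CR^{-p}$ and $b(1/R)-b(1)\le CR^{1-p}$. Then apply Chebyshev's inequality to $X^{(R)}$.

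Choose $T$ with $|\psi(T/2)|=1/n$. For large $n$ we have $T\ge2$, and (2.4) and (2.2) give

$$\kappa(T)\le C\log n,\qquad0\le b(t)-b(T)\le C(\log n)/t\quad(t\le T).\tag{5.4}$$

Put $m(R)=P(R/2\le|X-b(T)|\le4R)$.

**Proposition 5.1.** *Under (5.1), the expectation of the right-hand side of (3.1) is at most*

$$C\sum_{R\in2^{\mathbb Z}}e\big(1\wedge w(4R),\,m(R),\,R\big)+Cr_n .$$

*Proof.* By (5.3), with probability at least $1-C/n$ we have $2^{-J/2}\le R_0\le2^{J/2}$ and $|X_1-b(1)|\le2^{J/4}$. Condition on such values of $X_1,X_2$. By (5.4), one of the available centres satisfies $|x_0-b(T)|\le2^{-2J}R_0$. Fix this centre. By (5.3), the mass of $f$ outside $\bigcup_{R\in\mathcal D}\mathcal A_R$ is at most $C/n$.

Let $L=(\log n)^6$, $R\in\mathcal D$, $N\ge L$ and $t=N/R$. We bound the bias on $\mathcal A_R$ by (2.7).

At the frequencies $t'=2^it\le T$, (5.4) gives $|x_0-b(t')|\le R/4$, so the second part of Proposition 4.1 applies. Its exponential terms sum to at most $C\exp\{-c(\log n)^{4/3}\}$. The frequencies $t'>T$ contribute at most $C/n$ in total, by the first part of Proposition 4.1 and (5.2). Since $w(4R)\le\kappa(t)$, (2.3) now yields

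$$\int_{\mathcal A_R}|f-\Lambda_t*f|\le C\,\frac{1\wedge w(4R)}N\,|\psi(t/4)|+\frac Cn.\tag{5.5}$$

For the stochastic error, the Cauchy–Schwarz inequality and the decay of $\Lambda$ give

$$E\int_{\mathcal A_R}|\Lambda_t*\mathbb P'-\Lambda_t*f|\le C\Big(\frac Rn\int_{\mathcal A_R}\Lambda_t^2*f\Big)^{1/2}\le C\Big(\frac{m(R)N}n\Big)^{1/2}+\frac Cn.\tag{5.6}$$

Now choose $N_R$ by rounding a near-minimizer of the sum of these two bounds into the powers of two in $[L,2^J]$. Rounding to a power of two costs a constant factor. Lowering $N$ to $2^J$ costs at most $C2^{-J}$ at each scale. Raising $N$ to $L$ costs at most

$$C\sum_{R\in\mathcal D}\{m(R)L/n\}^{1/2}\le C(JL/n)^{1/2}\le Cr_n$$

in total, because $\sum_Rm(R)\le4$. Thus one candidate $f^*$ satisfies the asserted bound.

Testing with the sign of $\tilde f_n-f^*$, and using the definition of $\tilde f_n$, we get

$$\|\tilde f_n-f\|_1\le3\|f^*-f\|_1+2\max_{u\in\mathcal S}\Big|\mathbb P''u-\int uf\Big| .$$

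The class $\mathcal S$ is independent of $\mathbb P''$. By Hoeffding's inequality, the last term has expectation at most $C\{(J\log J)/n\}^{1/2}\le Cr_n$. □

*Proof of the upper bound in Theorem 3.1.* Constants now depend on $k_0$, and we may take $p<1$. By (2.5), condition (5.1) holds uniformly on $\mathcal N(k_0)$, and we may compute $e$ with $\psi_0$ in place of $\psi$.

For $j\ge0$ put

$$v_j=k_0(2^j)-k_0(2^{j+1}),\qquad w_j=\sum_{0\le i\le j+3}4^{i-j}v_i,\qquad m_j=\kappa_0(2^{-j}).\tag{5.7}$$

For $k\in\mathcal N(k_0)$ and $l\ge2$ we have $\rho(2^l,2^{l+1}]\le v_{l-2}+\dots+v_{l+2}$. Also, $\int_{(0,4]}y^2\rho(dy)\le Cv_0$, because $v_0>0$. Therefore $w(4\cdot2^j)\le Cw_j$.

Next, $0\le b(T)\le b(1)\le C$. For $R$ larger than a constant, the event defining $m(R)$ thus implies $R/2\le X\le5R$, and hence $X^{(5R)}\ge R/2$. For such $R$ the mean of $X^{(5R)}$ is at most $R/4$, so Chebyshev's inequality gives $m(R)\le C\kappa(1/R)$. It follows that $m(2^j)\le Cm_j$ for all $j\ge0$.

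By Proposition 5.1, the risk is at most

$$C\sum_{j<0}D(1,2^j)+C\sum_{j\ge0}e(w_j,m_j,2^j)+Cr_n .$$

Lemma A.1 bounds both sums by $C\Phi_n(k_0)$. □

## 6. The lower bound

We use the following form of Assouad's lemma (cf. Tsybakov 2009, Chapter 2).

**Lemma 6.1.** *Let $f_\omega$, $\omega\in\{0,1\}^I$, be densities, where $I$ is finite, and let $W_i$, $i\in I$, be disjoint Borel sets. Suppose that*

$$\int_{W_i}|f_\omega-f_{\omega'}|\ge s_i,\qquad n\int\big(\sqrt{f_\omega}-\sqrt{f_{\omega'}}\big)^2\le\frac14$$

*whenever $\omega$ and $\omega'$ differ only in coordinate $i$. Then every estimator satisfies $\max_\omega E_\omega\|\hat f-f_\omega\|_1\ge\frac14\sum_is_i$.*

*Proof.* The laws of the sample under such $\omega,\omega'$ are within $1/2$ in total variation. The average of the two risks on $W_i$ is therefore at least $s_i/4$. Average over $\omega$ and sum over $i$. □

Oscillating perturbations are standard in lower bounds for deconvolution (Fan 1991), and $1/\psi$ was studied as a Fourier multiplier by Trabs (2014b). Here $\psi_0$ may decay irregularly, and $k$ must remain monotone. We first average $k_0$ over dilations. This gives it a slope that absorbs the perturbations, and it makes division by the characteristic function an almost local operation.

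*Proof of the lower bound in Theorem 3.1.* Constants depend on $k_0$. Let $L=(\log n)^6$ and $\eta=1/L$.

*Step 1: smoothing.* Take a non-negative cut-off function $q$ supported in $[1/4,4]$, positive on $[1/3,3]$, with $\int q(u)u^{-1}du=1$. Put

$$k_*(x)=\int k_0(ux)q(u)\frac{du}u,\qquad k_\circ=(1-\eta)k_* .$$

The subscripts $*$ and $\circ$ will refer to these functions. We have $k_*\in\mathcal N(k_0)$ and $-k_*'(x)=x^{-1}\int q(y/x)\rho_0(dy)$.

Let $R=2^j$ and $v=v_j$, where $j\ge0$. For $R\le x\le2R$,

$$-k_*'(x)\ge cv/R,\qquad k_*(x)\ge ck_0(R),\qquad k_0(4x)+cv\le k_*(x)\le k_0(x/4)-cv.\tag{6.1}$$

The first inequality comes from $y\in(R,2R]$. The others come from $u\in[2,3]$, where $k_0(ux)\ge k_0(R)$, and from $u\in[1/3,1/2]$, where $k_0(ux)\le k_0(2R)$.

If $v>0$, write the balance point of $e(v,k_0(R),R)$, computed with $\psi_0$, as $32N$, and put $t=N/R$. Thus

$$|\psi_0(32t)|=(32N)^{3/2}\{k_0(R)/n\}^{1/2}/v.\tag{6.2}$$

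Call the scale $R$ *active* if $v>0$ and $N\ge L$. Since $\sum_jk_0(2^j)^{1/2}<\infty$, the other scales contribute at most $C(L/n)^{1/2}$ to $\Phi_n(k_0)$. It therefore suffices to prove

$$\mathcal R_n(\mathcal N(k_0))\ge c\sum_{R\text{ active}}\{k_0(R)N/n\}^{1/2}.\tag{6.3}$$

At an active scale, (6.2), the inequality $v\le k_0(R)$ and (2.4) give

$$N^3\le nk_0(R),\qquad|\psi_0(32t)|\ge cn^{-1/2},\qquad\kappa_0(t)\le C\log n.\tag{6.4}$$

In particular, only finitely many scales are active. All estimates below are uniform over them.

*Step 2: local deconvolution.* Fix an active scale, and let

$$G(r)=g_0(tr)-g_0(t)-itb_0(t)(r-1).$$

By (2.1), $|G|\le C\kappa_0(t)$ on $[1/4,16]$. With $\bar u=\int q(u)u^{-2}du\le4$, we have for $1\le s\le4$

$$g_*(ts)=\int g_0(tr)q(s/r)\frac{dr}r=g_0(t)+itb_0(t)(\bar us-1)+\int G(r)q(s/r)\frac{dr}r .$$

Put $\beta=(1-\eta)\bar ub_0(t)$ and $h(s)=i\beta ts-g_\circ(ts)$. The terms linear in $s$ cancel, and all derivatives of $h$ fall on $q$. Hence $|h^{(l)}|\le(Bl^2)^l$ for $l\ge1$, with $B=C(1+\kappa_0(t))$.

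Define the real function $d$ by $\hat d(\xi)=\hat\varphi(\xi/t)e^{i\beta\xi}/\psi_\circ(\xi)$. Lemma 2.2 and (2.5) give

$$d*f_\circ=\varphi_t(\cdot-\beta),\qquad|d(x)|+\frac{|d'(x)|}t\le\frac{Ct}{|\psi_0(16t)|}\exp\{-c(t|x|/B)^{1/3}\}.\tag{6.5}$$

Since $R\ge1$ and $k_0$ is decreasing, $\beta\le4\int_0^{R/L}k_0\le4R\int_0^{1/L}k_0=o(R)$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1/8,1/8]$ and supported in $(-1/4,1/4)$. Put $\tilde d(x)=d(x)\chi(x/R)$. Since $N/B\ge c(\log n)^5$, (6.4) and (6.5) imply

$$\|d-\tilde d\|_1\le n^{-10}.\tag{6.6}$$

*Step 3: the alternatives.* At each active scale take $\lfloor N/2\rfloor$ points $x_i\in[5R/4,7R/4]$ with spacing $1/t$. For a small constant $\varepsilon>0$, set

$$\delta_i=a\,\tilde d(\cdot-x_i),\qquad a=\varepsilon\{k_0(R)/(Nn)\}^{1/2}.$$

These functions are supported in $(R,2R)$. Summing over the points at this scale, and using (6.5), (2.3) and (6.2) in turn, we obtain

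$$\sum_i\Big(|\delta_i|+\frac{|\delta_i'|}t\Big)\le\frac{CatB}{|\psi_0(16t)|}\le\frac{Cat}{|\psi_0(32t)|}\le\frac{C\varepsilon v}{RN}.\tag{6.7}$$

Let $I$ index the points at all active scales. For $\omega\in[0,1]^I$ put

$$k_\omega(x)=k_*(x)+x\sum_{i\in I}\omega_i\delta_i(x).$$

If $\varepsilon$ is small, (6.1) and (6.7) show that $k_\omega\in\mathcal N(k_0)$ and $\sum_i|\delta_i|\le\eta\nu_*$. The corresponding density is therefore

$$f_\omega=f_\circ*Q_\omega,$$

where $Q_\omega$ is the driftless infinitely divisible law with Lévy density $\eta\nu_*+\sum\omega_i\delta_i$. This Lévy density lies between $0$ and $2\eta\nu_*$.

The laws $Q_\omega$ are close to a point mass. Choose $T_*$ with $|\psi_*(T_*)|=1/n$. For large $n$, (2.5) and (6.4) show that $T_*$ exceeds both $1$ and every active $t$. By (2.4), a jump above $1/T_*$ occurs under $Q_\omega$ with probability at most $C\eta\log n$. The sum of the other jumps has mean $\beta_*=\eta b_*(T_*)$ and variance at most $C\eta(\log n)/T_*^2$. Consequently,

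$$Q_\omega\{x:|x-\beta_*|>\eta^{1/4}/t\}\le C\eta^{1/2}\log n\to0.\tag{6.8}$$

*Step 4: separation.* Fix $i$ and the other coordinates of $\omega$. Write $f_{[\tau]}$ and $Q_{[\tau]}$ for $f_\omega$ and $Q_\omega$ when $\omega_i=\tau\in[0,1]$. Let $\Delta$ be the signed measure with density $\delta_i$, minus a point mass of size $\int\delta_i$ at zero. Then $f_{[\tau]}=\sum_{l\ge0}\tau^l\Delta^{*l}*f_{[0]}/l!$, so

$$\partial_\tau f_{[\tau]}=\Delta*f_{[\tau]}=(\Delta*f_\circ)*Q_{[\tau]}.\tag{6.9}$$

Since $\int d=0$, (6.5) and (6.6) give

$$\|\Delta*f_\circ-a\varphi_t(\cdot-x_i-\beta)\|_1\le2an^{-10}.\tag{6.10}$$

Integrating (6.9) over $\tau$, and using (6.8) and (6.10), we find

$$\|f_{[1]}-f_{[0]}-a\varphi_t(\cdot-x_i-\beta-\beta_*)\|_1=o(a).$$

Let $W_i$ be the open interval of length $1/t$ centred at $x_i+\beta+\beta_*$. It lies in $(R,2R)$, so the intervals $W_i$, $i\in I$, are disjoint. Since $\varphi$ is analytic and non-zero,

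$$\int_{W_i}|f_{[1]}-f_{[0]}|\ge ca.\tag{6.11}$$

*Step 5: Hellinger distance.* Let $X$ have density $f_\circ$, and put $S=\sum_y(\delta_i/\nu_\circ)(y)-\int\delta_i$, where the sum is over the jumps of $X$. The Mecke formula shows that

$$S_1:=\frac{\Delta*f_\circ}{f_\circ}(X)=E(S\mid X).$$

Since $|\delta_i|\le\nu_\circ1_{(R,2R)}$ and $\nu_\circ(R,2R)\le C$, we have $ES_1^4\le ES^4\le C$.

Put $S_2=a\varphi_t(X-x_i-\beta)1_{\{R<X<2R\}}/f_\circ(X)$. By (2.6) and (6.1), $f_\circ\ge ck_0(R)/R$ on $(R,2R)$. Here we use $P(X\le1)\ge\int_0^1f_*>0$, which holds because a driftless law (1.1) has support $[0,\infty)$. Hence, by (6.4),

$$ES_2^2\le\frac{Ca^2N}{k_0(R)}=\frac{C\varepsilon^2}n,\qquad|S_2|\le\frac{CaN}{k_0(R)}\le C .$$

By (6.10) and the decay of $\varphi$, $E|S_1-S_2|\le Cn^{-10}$. Hölder's inequality between the first and fourth moments gives $E(S_1-S_2)^2\le Cn^{-6}$. For small $\varepsilon$ and large $n$, we conclude that $ES_1^2\le1/n$.

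By (6.9) and the Cauchy–Schwarz inequality, $\int(\partial_\tau f_{[\tau]})^2/f_{[\tau]}\le ES_1^2$ for every $\tau$. Integration of $\partial_\tau\sqrt{f_{[\tau]}}$ yields

$$\int\big(\sqrt{f_{[1]}}-\sqrt{f_{[0]}}\big)^2\le\frac1{4n}.$$

Lemma 6.1 and (6.11) now give the lower bound $c\sum_{R\text{ active}}Na$, which is (6.3). □

## 7. Applications and examples

### 7.1. Explicit rates

The rate is set by the small jumps or by the tail, and there is a sharp boundary between the two cases. Put $\sigma=k_0(0+)\in(0,\infty]$ and $p^*=\sigma/(\sigma+2)$, with $p^*=1$ if $\sigma=\infty$.

**Corollary 7.1.** *If $\sigma<\infty$, assume that $\int_0^1(\sigma-k_0(x))x^{-1}dx<\infty$. Both $\mathcal R_n(\mathcal N(k_0))$ and the maximal risk of $\hat f_n$ over $\mathcal N(k_0)$ have the following order, where the conditions on $k_0$ refer to $x\to\infty$:*

(i) *$n^{-(\sigma+1)/(2\sigma+3)}$, if $\sigma<\infty$ and $k_0(x)=O(x^{-p})$ for some $p>p^*$;*

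(ii) *$n^{-(\sigma+1)/(2\sigma+3)}\log n$, if $\sigma<\infty$ and $k_0(x)\asymp x^{-p^*}$;*

(iii) *$n^{-(p+1)/(p+3)}$, if $k_0(x)\asymp x^{-p}$ with $0<p<p^*$;*

(iv) *at most $n^{-1/2+o(1)}$, if $\sigma=\infty$ and $k_0(x)=O(1/x)$.*

*Proof.* If $|\psi(t)|\le C(1+t)^{-\sigma}$ with $\sigma<\infty$, minimization over $N$ gives

$$D(m,R)\le C\min\Big\{m^{2/3}n^{-1/3},\ \big(m^{\sigma+2}R^\sigma n^{-\sigma-1}\big)^{1/(2\sigma+3)}\Big\}.\tag{7.1}$$

The reverse inequality, with another constant, holds if $|\psi(t)|\ge c(1+t)^{-\sigma}$.

Take $m=R^{-p}$. The second expression in (7.1) becomes

$$n^{-(\sigma+1)/(2\sigma+3)}R^{(\sigma+2)(p^*-p)/(2\sigma+3)}.$$

It is the smaller one for $R^{p+3}\le n$, and both equal $n^{-(p+1)/(p+3)}$ at $R^{p+3}=n$. Summation over $R=1,2,4,\dots$ gives the orders in (i)–(iii).

If $\sigma<\infty$, the relation $I(u)=\log^+u+O(1)$ gives $-\log|\psi_0(t)|=\nu_0(1/t,\infty)+O(1)$. Hence $|\psi_0(t)|\asymp(1+t)^{-\sigma}$. If $\sigma=\infty$, then $|\psi_0|$ decays faster than any power, and (7.1) holds with every finite exponent. This proves all the upper bounds on $\Phi_n$.

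The lower bound in (i) comes from the term $R=1$. If $k_0(x)\asymp x^{-p}$, there is an integer $l$ such that any $l$ consecutive indices include a $j$ with $v_j\asymp2^{-jp}$. The reverse of (7.1) then gives the lower bound in (ii). For (iii), use (2.8) at such a scale with $R^{p+3}$ comparable to a large multiple of $n$. Theorem 3.1 completes the proof. □

**Example 7.1.** (i) The gamma distribution has $k_0(x)=\sigma e^{-x}$ up to scale, and falls under case (i). For shape three, as in the simulations of Jongbloed *et al.* (2005), the rate is $n^{-4/9}$.

(ii) The positive $\alpha$-stable distribution falls under case (iii) with $p=\alpha$. For the Lévy distribution the rate is $n^{-3/7}$.

(iii) For an inverse Gaussian distribution with finite mean, $k_0$ decays exponentially and $|\psi_0(t)|\le C\exp(-c\sqrt t)$. Taking $N=CR(\log n)^2$ gives $\Phi_n\le C(\log n)/\sqrt n$, so the risk is $O(r_n)$.

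(iv) Let $Z$ be a gamma process, with $\rho_0(dy)=ay^{-1}e^{-y}dy$. For $t\ge1$,

$$-\log|\psi_0(t)|=\frac a2\int_0^t\log(1+s^2)\frac{ds}s=\frac a2(\log t)^2+O(1).$$

The balance point $t_n$ at $R=1$ therefore satisfies $\log t_n=\sqrt{(\log n)/a}+O(1)$. Taking $N=Rt_n$ at the other scales shows that $\Phi_n\asymp(t_n/n)^{1/2}$. This dominates $r_n$, so the minimax risk has exact order $n^{-1/2}\exp\{\frac12\sqrt{(\log n)/a}\}$.

### 7.2. Uniform estimation of $\alpha$-self-decomposable densities

For $0\le\alpha<1$, let

$$K_\alpha=\{k\in K:\ x^\alpha k(x)\text{ is decreasing}\}.$$

These are the driftless $\alpha$-self-decomposable laws on the half-line (Maejima and Ueda 2010). The case $\alpha=0$ gives all of $K$, and $K_{1/2}$ contains the inverse Gaussian laws. The definition involves no bound on the scale, the moments or the derivatives.

**Theorem 7.2.** (i) *For $0<\alpha<1$, with constants depending only on $\alpha$,*

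$$\mathcal R_n(K_\alpha)\asymp\sup_{k\in K_\alpha}E_k\|\hat f_n-f_k\|_1\asymp n^{-(1+\alpha)/(3+\alpha)}.$$

(ii) *There is an absolute $c>0$ such that $\mathcal R_n(\{k\in K:k\le1_{(0,1)}\})\ge c$ for all $n$.*

*Proof.* For $k\in K_\alpha$, the function $t^{-\alpha}\kappa(t)$ is increasing. If $\alpha>0$, we may rescale by a power of two so that $1\le\kappa(1)\le4$. Then (5.1) holds with $p=\alpha$, and (2.4) gives $|\psi(t)|\le\exp(-ct^\alpha)$ for $t\ge1$. Thus (7.1) holds uniformly on $K_\alpha$ for every $\sigma$. Fix $\sigma$ with $\sigma/(\sigma+2)>\alpha$.

We apply Proposition 5.1. The scales $R\le C\log n$ contribute at most

$$\sum_{R\le C\log n}D(1,R)\le C(\log n)^{1/2}n^{-(\sigma+1)/(2\sigma+3)}=o\big(n^{-(1+\alpha)/(3+\alpha)}\big).$$

At larger scales, (5.1), (5.3) and (5.4) bound both $w(4R)$ and $m(R)$ by $CR^{-\alpha}$. The summation in Corollary 7.1(iii) then gives the upper bound in (i).

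For the lower bounds, note that $X$ is a function of its Poisson process of jumps. The formula for the Hellinger affinity of two Poisson processes therefore gives

$$\int\big(\sqrt{f_k}-\sqrt{f_{k'}}\big)^2\le\int\big(\sqrt\nu-\sqrt{\nu'}\big)^2.\tag{7.2}$$

For (i), let $R=n^{1/(3+\alpha)}$. Let $\zeta$ be a non-zero smooth function with integral zero, supported in $(0,1)$. Take $\lfloor R/\ell\rfloor$ disjoint intervals $W_i=(x_i,x_i+\ell)$ in $(R,2R)$, and put

$$\delta_i(x)=\varepsilon R^{-2-\alpha}\zeta\Big(\frac{x-x_i}\ell\Big),\qquad k_\omega(x)=x^{-\alpha}(3-x/R)_++x\sum_i\omega_i\delta_i(x).$$

For fixed $\ell$ and small $\varepsilon$, we have $k_\omega\in K_\alpha$ for all $\omega$ with coordinates in $[0,1]$. For neighbouring vertices $\omega,\omega'$, the right-hand side of (7.2) is at most $C\varepsilon^2\ell R^{-3-\alpha}\le1/(4n)$.

As in (6.9), $f_\omega-f_{\omega'}=\pm\delta_i*\bar f$, where $\bar f$ is an average of densities from this family. Since $k_\omega(x)\le3x^{-\alpha}$, these densities are tight, uniformly in all parameters. For a sufficiently large constant $\ell$, it follows that $\|\delta_i*\bar f-\delta_i\|_1\le\frac12\|\delta_i\|_1$. Lemma 6.1, with $s_i=\frac12\|\delta_i\|_1$, gives the lower bound $cR^{-1-\alpha}$, as required.

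For (ii), we transfer to the logarithmic scale the geometric construction used for decreasing densities by Birgé (1987). For $\omega\in\{0,1\}^n$, define $u_\omega$ to be $1/n$ on $(-\infty,2)$ and zero on $[2^{n+1},\infty)$. For $1\le j\le n$, let it equal $2^{-j}(1+\omega_j/4)/n$ on the first half of $[2^j,2^{j+1})$, and $2^{-j}(1-\omega_j/4)/n$ on the second half $H_j$. This function is decreasing, so $k_\omega(x)=\varepsilon u_\omega(\varepsilon\log x)$ belongs to $K$. For neighbouring vertices, the right-hand side of (7.2) is at most $1/(16n)$.

We can write $X=\sum_l\exp(Y_l/\varepsilon)$, where the $Y_l$ form a Poisson process with intensity $u_\omega$. As $\varepsilon\downarrow0$, $\varepsilon\log X\to\max_lY_l$ almost surely. Moreover,

$$P\big(\max_lY_l\in H_j\big)=e^{-(n-j)/n}\big(1-e^{-(1-\omega_j/4)/(2n)}\big),$$

and this changes by at least $c/n$ when $\omega_j$ is switched. For $\varepsilon$ small enough, depending on $n$, Lemma 6.1 applies with $W_j=\{x:\varepsilon\log x\in H_j\}$ and $s_j=c/(2n)$. Finally, a common change of scale makes all $k_\omega\le1_{(0,1)}$. □

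### 7.3. Data from the OU process

Suppose that a stationary OU process, with $k_0$ as in Theorem 3.1, is observed at $n$ times with bounded spacing $\Delta_n$, and that $S=n\Delta_n\to\infty$. Because of the moment condition, the process is $\beta$-mixing at an exponential rate (Masuda 2004, Theorem 4.3).

Retain $m\asymp S/(\log S)^2$ observations that are at least $(\log S)^2$ time units apart. Their joint law is within $Cm\exp\{-c(\log S)^2\}=o(1/m)$ of the product law in total variation. The estimator $\hat f_m$ computed from them therefore has risk $O(\Phi_m(k_0)+r_m)$. Thus the upper bounds of Section 7.1 hold with $S$ in place of $n$, up to a factor $\log S$.

The lower bounds of this paper concern independent observations only. Consecutive values of the process may carry further information.

## Appendix

**Lemma A.1.** *Let $k_0$ be as in Theorem 3.1, let $e$ and $D$ be computed with $\psi_0$, and use the notation (5.7). For large $n$,*

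$$\sum_{j<0}D(1,2^j)+\sum_{j\ge0}e(w_j,m_j,2^j)\le C\Phi_n(k_0).$$

*Proof.* Write $\Phi=\Phi_n(k_0)=\sum_{i\ge0}e_i$, where $e_i=e(v_i,k_0(2^i),2^i)\ge D(v_i,2^i)$.

The function $D(\cdot,R)$ is an infimum of concave functions and vanishes at zero, so it is subadditive. Substitution in the definition gives

$$D(\ell^{-2}m,\ell R)\le\ell^{-1/2}D(m,R)\quad(\ell\ge1),\qquad D(R^3/n,R)\asymp R^2/n.\tag{A.1}$$

With $\delta=\gamma/5$, where $\gamma$ is as in (5.2), we claim that

$$D(m,R)\le C(R/R')^\delta\{D(m,R')+R'^2/n\},\qquad R\le R'.\tag{A.2}$$

By subadditivity and (A.1), we may assume that $nm\ge R'^3$. Let $N'$ be the balance point of $D(m,R')$, and put $t'=N'/R'$. Then $t'^{3/2}\ge|\psi_0(t')|$, so $t'\ge c$. After a change of constant, (5.2) holds at $t=t'$.

Put $\ell=R'/R$, and take $N=\ell^{-2\delta}N'$ in $D(m,R)$. The two terms are at most $C\ell^{2\delta-\gamma(1-2\delta)}D(m,R')$ and $\ell^{-\delta}D(m,R')$. This proves (A.2).

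Since $v_0>0$, we have $m_j\asymp\sum_{i\ge0}(1\wedge4^{i-j})v_i$. Subadditivity, (A.1) and monotonicity in $R$ give

$$D(m_j,2^j)\le C\sum_{i\le j}2^{-(j-i)/2}e_i+C\sum_{i>j}D(v_i,2^j)\le C\Phi .$$

Let $l$ be the largest $j\ge0$ with $8^j\le nm_j$. By the last display and (A.1),

$$4^l/n\le CD(m_l,2^l)\le C\Phi.\tag{A.3}$$

We now treat three ranges of $j$.

For $j<0$, (A.2) and (A.3) give $D(1,2^j)\le C2^{\delta j}(e_0+1/n)\le C2^{\delta j}\Phi$. The sum over these $j$ is at most $C\Phi$.

For $0\le j\le l$, we use $w_j\le Cm_j$ and $\sum_{i>l}v_i\le m_l$. Subadditivity and (A.1)–(A.3) then give

$$e(w_j,m_j,2^j)\le C\sum_{i\le j}2^{-(j-i)/2}e_i+C\sum_{j<i\le l}2^{-\delta(i-j)}\Big(e_i+\frac{4^i}n\Big)+C2^{-\delta(l-j)}\Phi .$$

By (A.3), the sum over these $j$ is at most $C\Phi$.

For $j>l$, we have

$$m_j\le C\{w_j+k_0(2^{j+3})\},\qquad w_j\le\sum_{l<i\le j+3}4^{i-j}v_i+C4^{l-j}m_{l+1}.$$

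For the indices $i$ in this sum, both $v_i$ and $k_0(2^{j+3})$ are at most $k_0(2^i)$. Also, $k_0(2^{j+3})\le m_{l+1}<8^{l+1}/n$. The first part of (2.8) therefore yields

$$e(w_j,m_j,2^j)\le C\sum_{l<i\le j+3}4^{(i-j)/3}\Big(\frac{v_ik_0(2^i)}n\Big)^{1/3}+C4^{(l-j)/3}\,\frac{4^l}n .$$

For $i>l$ we have $nk_0(2^i)\le nm_i<8^i$. The second part of (2.8) then shows that $\{v_ik_0(2^i)/n\}^{1/3}\le Ce_i$. Summing over $j>l$ and using (A.3) completes the proof. □
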